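\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\eps}{\varepsilon}
\newcommand{\risk}{\mathfrak R}

\title{The cost of dependence under anonymous interference:\\ Minimax rates and balanced estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bernoulli experiment on a network, overlapping neighborhoods make the observed outcomes dependent, and the worst-case variance of the usual estimators grows with the degree. We determine how much of this growth is unavoidable when each outcome is an arbitrary, unit-specific function of the unit's treatment and its number of treated neighbors. The answer is a graph parameter $\Theta(G)$, defined by semidefinite programs on tensor powers of the neighborhood vectors. For estimands whose importance weights have size $H$, including the expected direct and indirect effects, the minimax mean squared error over all estimators is of order $H^2\Theta(G)/n$. This holds on each fixed graph that has no hubs and whose neighborhood overlaps are polynomially smaller than its degrees. An exactly unbiased estimator, computable in polynomial time, attains the rate. Dependence costs only a constant factor if and only if the first of the programs has bounded value. On vertex-transitive graphs this means that the graph energy has the largest possible order. The condition holds on locally tree-like graphs and on inhomogeneous random graphs of any rank, where the new estimator improves on the Horvitz--Thompson estimator by a factor of the degree. Two graphs whose degrees and overlaps have the same order can nevertheless have polynomially different minimax risks.
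\end{abstract}

\noindent\textbf{Keywords:} anonymous interference, design-based inference, minimax risk, network experiments, semidefinite programming

\tableofcontents

\section{Introduction}
\label{sec:intro}

Interference makes estimation hard for two reasons. A design may rarely reveal the potential outcomes that define the estimand, and the outcomes that it does reveal are dependent. \citet{kar} separate these two costs in their variance bounds for the Horvitz--Thompson (HT) estimator. For an effect that averages over the Bernoulli policy used in the experiment, the first cost is small and dependence is the bottleneck. On a $d$-regular graph their bounds are of order $d^2/n$ for the expected direct effect and $d^4/n$ for the expected indirect effect. Their lower bound concerns only the first cost. It remains to decide whether the cost of dependence belongs to the problem or to the estimator, and which feature of the graph determines it.

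We answer this question under anonymous interference, where a unit is affected by its neighbors only through the number who are treated \citep{hh,manski}. Several earlier results show that the graph can be used to improve on HT in this setting. \citet{lw} balance the weights against leading eigenvectors of the adjacency matrix and estimate the indirect effect with variance of order $d/n$. They assume a low-rank graphon and outcomes that are smooth in the treated fraction. \citet{lll} carry eigenvector adjustment to fixed graphs, for outcomes that are additive in the treatments. \citet{pw} obtain root-$n$ limits for the direct effect along convergent sequences of finite populations. A separate literature studies design-based minimax risk. \citet{kpdh} and \citet{khs} treat fixed contrasts under the identity exposure mapping by means of a conflict graph. \citet{ka} formulate the fixed-design problem for general exposure mappings. They derive lower bounds from jointly missing potential outcomes, give sufficient conditions for HT to be rate optimal, and give an example where it is not. To our knowledge, no earlier result gives the minimax rate graph by graph for unrestricted response functions of the treated count.

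Our main result, Theorem~\ref{thm:main}, states that under the Bernoulli design
\[
\inf_{\hat\tau}\ \sup_{Y}\ \E(\hat\tau-\tau)^2\ \asymp\ \frac{H^2\,\Theta(G)}{n}.
\]
The factor $H$ is the size of the importance weights and carries all the dependence on the estimand. The factor $\Theta(G)$, which we call the \emph{balance number}, depends only on the graph. It measures how well the collective fluctuations of the exposures, and of their powers, can be reproduced by statistics that are uncorrelated with each unit's own exposure. The theorem covers every $d$-regular graph in which two units share at most $d^{1-\delta}$ neighbors, for any fixed $\delta>0$, as well as irregular and directed graphs. It needs no smoothness, no similarity between the responses of different units, and no model for the graph.

The upper bound comes from a new estimator. It multiplies each HT weight by a factor whose conditional mean, given the unit's exposure, is one. The estimator is therefore unbiased, and the factor cancels the common low-order fluctuations for all response functions at once. The use of the graph's spectrum to remove such fluctuations is due to \citet{lw}. Our factor can also be viewed as a truncated expansion of a conditional HT weight in the sense of \citet{tille}. The lower bound turns a dual solution of the same semidefinite programs into a prior on potential outcomes.

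Section~\ref{sec:setup} sets up the problem and defines the balance number. Section~\ref{sec:estimation} presents the estimator and the matching bounds. Section~\ref{sec:implications} evaluates the rate on several graph families and compares it with other estimators, exposure mappings and designs. Section~\ref{sec:discussion} describes what remains open. The appendices contain the proofs.

\section{Potential outcomes, estimands, and the interference graph}
\label{sec:setup}

\subsection{Count exposures and causal estimands}

There are $n$ units. In the known interference graph $G$, which may be directed, unit $i$ has a neighborhood $N_i\subseteq\{1,\dots,n\}\setminus\{i\}$ of size $d_i\ge1$. Let $S_i=\sum_{r\in N_i}Z_r$ and $D_i=(Z_i,S_i)$. We observe the assignment $Z$ and the outcomes $Y_i^{\obs}=Y_i(D_i)$. The potential outcomes are fixed and belong to the class
\[
\mathcal Y=\Big\{Y:\ \frac1n\sum_{i=1}^n M_i^2\le1\Big\},\qquad M_i=\max_{e}|Y_i(e)|,
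\]
where $e$ ranges over the possible values of $D_i$. This class contains all tables bounded by one.

Fix $\eps\in(0,1/2]$. Unless stated otherwise, the $Z_r$ are independent Bernoulli$(p)$ variables with $p\in[\eps,1-\eps]$. Write
\[
\sigma^2=p(1-p),\qquad x_r=\frac{Z_r-p}{\sigma},\qquad a_i=\frac{\mathbf 1_{N_i}}{\sqrt{d_i}}\in\mathbb R^n,\qquad \xi_i=\langle a_i,x\rangle=\frac{S_i-pd_i}{\sigma\sqrt{d_i}}.
\]
An estimand is a linear functional with known coefficients $\lambda_i(e)$,
\[
\tau=\frac1n\sum_{i}\sum_e\lambda_i(e)Y_i(e)=\frac1n\sum_i\E[h_iY_i^{\obs}],\qquad h_i=\frac{\lambda_i(D_i)}{\pi_i(D_i)},
\]
where $\pi_i(e)=\Pr(D_i=e)$. The HT estimator is $n^{-1}\sum_ih_iY_i^{\obs}$ \citep{as}. The minimax risk is
\[
\risk=\inf_{\hat\tau}\sup_{Y\in\mathcal Y}\E(\hat\tau-\tau)^2,
\]
where the infimum includes biased and nonlinear estimators.

\begin{definition}[Regular estimand]
An estimand is \emph{regular with scale} $H>0$ if $\E|h_i|\ge H$ and $(\E h_i^4)^{1/4}\le H/\eps$ for every $i$.
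\end{definition}

The following estimands are regular for a suitable $\eps$. The mean outcome under the Bernoulli policy has $h_i=1$. The expected direct effect (EDE) of \citet{sah} has $h_i=x_i/\sigma$ and $H\asymp1$. The expected indirect effect (EIE) of \citet{hlw} has $h_i=\sqrt{d_i}\,\xi_i/\sigma$, so $H\asymp\sqrt d$ when all degrees are of order $d$. The contrast between the conditional mean outcomes on $\{S_i>pd_i\}$ and on $\{S_i\le pd_i\}$ has $H\asymp1$.

\subsection{Assumptions on the graph}

Let $A$ be the matrix with rows $a_i$, and let $K=AA^\top$, so that $K_{ij}=|N_i\cap N_j|/\sqrt{d_id_j}$. Fix an integer $m\ge1$.

\begin{assumption}[No hubs]
\label{ass:hub}
For every unit $r$, $\ \sum_{i:\,r\in N_i}1/d_i\le1/\eps$.
\end{assumption}

\begin{assumption}[Overlap of order $m$]
\label{ass:overlap}
For every unit $i$, $\ \sum_jK_{ij}^{m+1}\le1/\eps$.
\end{assumption}

On an undirected $d$-regular graph the first sum equals one, and $\sum_jK_{ij}=d$. Assumption~\ref{ass:overlap} then holds whenever distinct units share at most $d^{1-1/m}$ neighbors. Throughout, $c$ and $C$ denote positive constants that depend only on $\eps$ and $m$, unless we say otherwise.

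\subsection{The balance number}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_{\op}$ and $\|\cdot\|_*$ for the operator and nuclear norms. Let
\[
\mathcal B_{i\ell}=(a_i^{\perp})^{\otimes\ell}.
\]
This is the space of tensors of order $\ell$ whose sum over $N_i$ in any one index is zero.

\begin{definition}[Balance number]
\label{def:theta}
For $\ell\ge1$, let
\[
\vartheta_\ell=\min\big\{\|V\|_{\op}^2:\ \text{row $i$ of $V\in\mathbb R^{n\times n^\ell}$ is }a_i^{\otimes\ell}-B_i,\ \ B_i\in\mathcal B_{i\ell}\big\}.
\]
The balance number of $G$ is $\Theta=\Theta(G)=\sup_{\ell\ge1}\vartheta_\ell$.
\end{definition}

Each $\vartheta_\ell$ is the value of a semidefinite program, similar in form to the theta function of \citet{lovasz}. To interpret it, take $\ell=1$. The vector of exposures $(\xi_i)$ has covariance $K$, whose largest eigenvalue is $d$ on a $d$-regular graph. From each $\xi_i$ we may subtract any linear statistic that is uncorrelated with $\xi_i$. Then $\vartheta_1$ is the smallest possible top eigenvalue of the covariance of the residuals. The higher levels do the same for powers of the exposures.

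\begin{lemma}[Properties of the levels]
\label{lem:levels}
For every graph and every $\ell\ge1$:
\begin{enumerate}
\item[(i)] $1\le\vartheta_\ell\le\max_i\sum_jK_{ij}^{\ell}$.
\item[(ii)] $\sqrt{\vartheta_\ell}$ is the maximum of $\sum_i\langle X_i,a_i^{\otimes\ell}\rangle$ over matrices $X$ with $\|X\|_*\le1$ and rows $X_i\perp\mathcal B_{i\ell}$.
\item[(iii)] $\vartheta_\ell\le\ell^2\vartheta_1^{\ell}$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:setup} contains the proof. By (i), Assumption~\ref{ass:overlap} implies $\Theta\le\eps^{-1}\max_{\ell\le m}\vartheta_\ell$. For fixed $m$, the balance number can therefore be computed up to a constant factor in polynomial time.

\section{Estimation under the Bernoulli design}
\label{sec:estimation}

\subsection{A balanced Horvitz--Thompson estimator}

Define $L_{ik}$ and $U_{ik}$ by the formal power series
\begin{equation}
\label{eq:series}
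\sum_{k\ge0}L_{ik}t^k=\prod_{r\in N_i}\Big(1+\frac{tx_r}{\sqrt{d_i}}\Big),\qquad
\sum_{k\ge0}U_{ik}t^k=\prod_{r\in N_i}\Big(1+\frac{tx_r}{\sqrt{d_i}}\Big)^{-1}.
\end{equation}
Both are functions of $S_i$ alone. For a tensor $B$ of order $\ell$, let
\[
I(B)=\sum_{r_1,\dots,r_\ell\ \text{distinct}}B(r_1,\dots,r_\ell)\,x_{r_1}\cdots x_{r_\ell}.
\]
A tensor of order zero is a scalar, and then $I(B)=B$.

For each $\ell\le m$, take minimizers in Definition~\ref{def:theta}. Let $B_{i\ell}$ be the minimizer for unit $i$, with every entry that involves the index $i$ set to zero. Let $Z_{\out}$ be the assignment outside $N_i$, and put
\[
Q_{i\ell}=I(B_{i\ell})-\E[I(B_{i\ell})\mid S_i,Z_{\out}]+\E[I(B_{i\ell})\mid Z_{\out}].
\]
The conditional expectations have the closed form \eqref{eq:centering}. The \emph{balanced estimator} is
\begin{equation}
\label{eq:estimator}
\hat\tau_{\mathrm{bal}}=\frac1n\sum_{i=1}^n h_i\Big\{1+\sum_{\ell=1}^mU_{i\ell}Q_{i\ell}\Big\}Y_i^{\obs}.
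\end{equation}
The factor in braces is the same for every estimand. When $m=1$ it equals $1-\xi_i\langle B_{i1},x\rangle$.

\begin{proposition}[Variance of the balanced estimator]
\label{prop:upper}
For every graph, estimand and table, $\hat\tau_{\mathrm{bal}}$ is design-unbiased. Under Assumptions~\ref{ass:hub} and~\ref{ass:overlap},
\[
\Var(\hat\tau_{\mathrm{bal}})\le\frac{C\,\Theta}{n^2}\sum_{i=1}^nM_i^2W_i,\qquad W_i=\E\big[h_i^2(1+|\xi_i|)^{4m}\big].
\]
If other feasible tensors are used, the bound holds with $\Theta$ replaced by the largest of their $m$ objective values.
\end{proposition}

We prove this in Appendix~\ref{app:upper}. To see the idea, suppose that $g=h_iY_i^{\obs}$ depends only on $S_i$. The part of degree $k\le m$ of the $i$th summand is then close to
\[
\sum_{\ell\le k}\E[gU_{i\ell}L_{i,k-\ell}]\ I\big(a_i^{\otimes(k-\ell)}\otimes B_{i\ell}\big),\qquad B_{i0}=1.
\]
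If $B_{i\ell}$ were equal to $a_i^{\otimes\ell}$, this would vanish for every $g$ and every $k\ge1$, because the two series in \eqref{eq:series} are reciprocal. What remains is built from the residuals $a_i^{\otimes\ell}-B_{i\ell}$, which $\vartheta_\ell$ controls.

\subsection{A matching lower bound}

\begin{proposition}[Each level is an obstruction]
\label{prop:lower}
Under Assumption~\ref{ass:hub}, every regular estimand with scale $H$ satisfies
\[
\risk\ge c_\ell\,\frac{H^2\vartheta_\ell}{n}\qquad\text{for all }\ell\ge1,
\]
where $c_\ell>0$ depends only on $\eps$ and $\ell$.
\end{proposition}

Appendix~\ref{app:lower} contains the proof. For a regular estimand, Cauchy--Schwarz gives $W_i\le CH^2$. Since $\Theta\le\eps^{-1}\max_{\ell\le m}\vartheta_\ell$, the two propositions yield the main result.

\begin{theorem}[Minimax risk under anonymous interference]
\label{thm:main}
Let $G$ satisfy Assumptions~\ref{ass:hub} and~\ref{ass:overlap}, and let $\tau$ be regular with scale $H$. Then
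\[
c\,\frac{H^2\Theta(G)}{n}\ \le\ \risk\ \le\ \sup_{Y\in\mathcal Y}\Var(\hat\tau_{\mathrm{bal}})\ \le\ C\,\frac{H^2\Theta(G)}{n}.
\]
\end{theorem}

In particular, for these estimands, requiring unbiasedness costs only a constant factor.

\section{Implications for graphs, estimators, and designs}
\label{sec:implications}

The results of this section are proved in Appendix~\ref{app:implications}.

\subsection{When dependence costs only a constant}

The energy $\mathcal E(G)$ of an undirected graph is the sum of the absolute values of its adjacency eigenvalues. By Cauchy--Schwarz, it is at most $n\sqrt d$ on a $d$-regular graph.

\begin{corollary}[Criterion for the parametric rate]
\label{cor:iff}
Consider a sequence of problems that satisfy the conditions of Theorem~\ref{thm:main} with fixed $\eps$ and $m$. Then $\risk=O(H^2/n)$ if and only if $\vartheta_1=O(1)$. If the graphs are undirected and vertex-transitive of degree $d$, then $\vartheta_1=n^2d/\mathcal E(G)^2$, and the criterion becomes $\mathcal E(G)\asymp n\sqrt d$.
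\end{corollary}

When the criterion holds, only the first program needs to be solved. Tensor powers of its solution serve at the higher levels.

\begin{proposition}[Graphs with bounded balance number]
\label{prop:bounded}
\leavevmode
\begin{enumerate}
\item[(a)] Every graph has $\vartheta_1\le8\max_i\sum_jK_{ij}^2$. Hence $\Theta\le8(1+s)$ on undirected regular graphs in which distinct units share at most $s$ neighbors.
\item[(b)] Let $m\ge2$ and $d\ge\log^2n$. Let $G$ be undirected with independent edges, edge probabilities $P_{ij}\le d^{-1/m}$, and expected degrees in $[d,d/\eps]$. With probability tending to one as $n\to\infty$, Assumptions~\ref{ass:hub} and~\ref{ass:overlap} hold with a smaller constant in place of $\eps$, and $\Theta\le C$.
\end{enumerate}
\end{proposition}

In (b), the matrix $P$ may have any rank and any number of communities, and the estimator does not use it. Conditionally on the graph, the EDE is estimated with variance $O(1/n)$ and the EIE with variance $O(d/n)$. The second is the rate of \citet{lw}, now with no bias and no smoothness or rank condition.

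Proposition~\ref{prop:upper} also covers estimands that are not regular. Consider an average causal effect that contrasts two exact counts within $O(\sqrt d)$ of $pd$ on a $d$-regular graph. Here $W_i\asymp\E h_i^2\asymp\sqrt d$. When $\Theta$ is bounded, the variance is $O(\sqrt d/n)$, the order of the inverse-propensity term alone.

\subsection{Degrees and overlap sizes do not determine the risk}

\begin{proposition}[Separation of graphs and of levels]
\label{prop:example}
Fix $t\ge3$. For large primes $q$, let $n=q^t$ and $d=q^{t-1}$. There are graphs $G_0,G_1,G_2$ on $n$ units, with $G_1$ and $G_2$ directed, that satisfy Assumptions~\ref{ass:hub} and~\ref{ass:overlap} with $m=t-1$ and have
\[
d_i\asymp d,\qquad \max_{j\ne i}K_{ij}\asymp1/q,\qquad \sum_jK_{ij}^2\asymp d/q\qquad\text{for all }i.
\]
They have the following properties, with constants that depend only on $t$.
\begin{enumerate}
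\item[(a)] $\Theta(G_0)=O(1)$, whereas $\Theta(G_1)\ge d/q=d^{1-1/(t-1)}$.
\item[(b)] If $t=3\ell$, then $G_2$ has $\vartheta_k=O(q^k)$ for every $k\le\ell$, and $\vartheta_\ell\asymp q^\ell$.
\end{enumerate}
\end{proposition}

Thus graphs that agree in these local statistics can differ in risk by almost the whole factor $d$. By (b), no fixed number of levels determines the rate for all $m$.

\subsection{Local weights, exposure mappings, and other designs}

\begin{proposition}[Three comparisons]
\label{prop:compare}
Let $\tau$ be regular with scale $H$. Suppose that all degrees are at least $d$, where $d$ exceeds a constant depending on $\eps$. The following bounds hold on every such graph, even over tables bounded by one.
\begin{enumerate}
\item[(a)] Every unbiased estimator $n^{-1}\sum_iw_iY_i^{\obs}$ in which $w_i$ depends only on $(Z_i,Z_{N_i})$ has worst-case variance at least $cH^2d/n$.
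\item[(b)] Let $Y_i$ be an arbitrary function of $(Z_i,Z_{N_i})$, and define $\tau=n^{-1}\sum_i\E[h_iY_i]$ under the Bernoulli policy. Then every design and estimator has worst-case risk at least $cH^2d/n$.
\item[(c)] For the EDE and the EIE under count exposures, every design and estimator has worst-case risk at least $cH^2/n$.
\end{enumerate}
\end{proposition}

\begin{table}[h]
\centering
\caption{Worst-case mean squared error on $d$-regular graphs that satisfy Assumption~\ref{ass:overlap}.}
\label{tab:rates}
\begin{tabular}{lcc}
\hline
 & EDE & EIE\\
\hline
HT upper bound of \citet{kar} & $d^2/n$ & $d^4/n$\\
Count exposure, local unbiased weights & $\gtrsim d/n$ & $\gtrsim d^2/n$\\
Identity exposure, any design and estimator & $\gtrsim d/n$ & $\gtrsim d^2/n$\\
Count exposure, minimax under the Bernoulli design & $\asymp\Theta/n$ & $\asymp d\,\Theta/n$\\
\hline
\end{tabular}
\end{table}

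Table~\ref{tab:rates} collects the rates. When $\Theta$ is bounded, the count exposure mapping reduces the minimax risk by a factor of the degree. The HT estimator cannot realize this gain, because the gain requires weights that use treatments outside the unit's neighborhood. By (c), on these graphs no design improves on the Bernoulli design by more than a constant for the EDE or the EIE. The graph is needed only at the analysis stage.

\section{Discussion}
\label{sec:discussion}

Under anonymous interference, the minimax risk of a Bernoulli experiment is the product of a weight scale and a graph parameter. That parameter is not the dependence degree. It is a global property of how the neighborhood vectors are arranged, and it is bounded on many graphs of large degree.

The result has limits. The constants grow with $m$, and Assumption~\ref{ass:overlap} excludes graphs in which a unit shares a fixed fraction of its neighbors with many others, as in large cliques. On those graphs Proposition~\ref{prop:lower} still holds, but we do not claim that it is sharp. The lower bound for large $\Theta$ uses the second-moment class $\mathcal Y$. Under a uniform bound on the outcomes, a small difficult part of an inhomogeneous graph may matter less. All the rates are worst-case rates, so the balanced estimator need not improve on HT for a given table.

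Two questions remain. One is whether a graph-aware design can beat the rate $H^2\Theta/n$ when $\Theta$ is large, and by how much. The other is to find a variance estimator and a limit distribution for \eqref{eq:estimator}.

\appendix

\section{Proofs for Section~\ref{sec:setup}}
\label{app:setup}

\subsection{Two bounds for sums over units}

\begin{lemma}
\label{lem:stack}
\leavevmode
\begin{enumerate}
\item[(i)] If $V$ has rows $v_i$, and $|y_i|\le1$ for all $i$, then the matrix with rows $y_i\otimes v_i$ has operator norm at most $\|V\|_{\op}$.
\item[(ii)] Let $F_1,\dots,F_n$ be vectors indexed by tuples, or by sets, of at most $k$ units. Suppose that $F_i$ vanishes at every index that contains no element of $N_i$. Under Assumption~\ref{ass:hub}, $|\sum_iF_i|^2\le(k/\eps)\sum_id_i|F_i|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), $|\sum_it_iy_i\otimes v_i|^2=\sum_\nu|\sum_it_iy_i(\nu)v_i|^2\le\|V\|_{\op}^2\sum_it_i^2$. For (ii), fix an index $T$. The sum of $1/d_i$ over the units whose neighborhood meets $T$ is at most $k/\eps$. Hence $\{\sum_iF_i(T)\}^2\le(k/\eps)\sum_id_iF_i(T)^2$ by Cauchy--Schwarz. Now sum over $T$.
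\end{proof}

\subsection{Proof of Lemma~\ref{lem:levels}}

\begin{proof}
For any feasible tensors, $a_i^{\otimes\ell}\perp B_i$, so
\begin{equation}
\label{eq:rownorm}
1+|B_i|^2=|a_i^{\otimes\ell}-B_i|^2\le\|V\|_{\op}^2.
\end{equation}
The choice $B_i=0$ gives the Gram matrix $(K_{ij}^\ell)$, whose norm is at most its largest row sum. This proves (i).

The number $\sqrt{\vartheta_\ell}$ is the operator-norm distance from a matrix to a linear subspace. Part (ii) is the dual formula for this distance, since the nuclear norm is dual to the operator norm.

For (iii), let $b_i$ attain $\vartheta_1$, and take $B_i=b_i^{\otimes\ell}$. Then
\[
a_i^{\otimes\ell}-b_i^{\otimes\ell}=\sum_{k=0}^{\ell-1}a_i^{\otimes(\ell-1-k)}\otimes(a_i-b_i)\otimes b_i^{\otimes k}.
\]
By \eqref{eq:rownorm} and Lemma~\ref{lem:stack}(i), the $k$th term defines a matrix of norm at most $\vartheta_1^{(k+1)/2}\le\vartheta_1^{\ell/2}$.
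\end{proof}

\section{Proofs for Section~\ref{sec:estimation}}

\subsection{Products with a function of the count}

The monomials $x^T=\prod_{r\in T}x_r$ form an orthonormal basis. Write $\hat f(T)=\E[fx^T]$ and $\|f\|=(\E f^2)^{1/2}$, and let $\Pi_k$ be the projection onto monomials of degree $k$. The polynomial $I(B)$ depends only on the symmetrization of $B$, and $\|I(B)\|^2\le\ell!\,|B|^2$ for $B$ of order $\ell$. We use hypercontractivity in the following form: a polynomial $f$ of degree at most $m$ satisfies $\E f^4\le C\|f\|^4$ \citep[Chapter~10]{odonnell}.

In this subsection we fix a unit and drop its subscript. The logarithm of the first series in \eqref{eq:series} is
\begin{equation}
\label{eq:log}
t\xi+\sum_{k\ge2}\frac{(-1)^{k-1}}{k}\,s_kt^k,\qquad s_k=d^{-k/2}\sum_{r\in N}x_r^k,\qquad |s_k|\le\sigma^{-k}d^{1-k/2}.
\end{equation}
Hence $|L_k|+|U_k|\le C(1+|\xi|)^k$ for bounded $k$. The variables $L_0,\dots,L_d$ are an orthogonal basis for functions of $S$. Each $L_k$ is homogeneous of degree $k$, and $\|L_k\|^2=\binom dk d^{-k}$.

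For Gaussian variables, part (a) of the next lemma would hold with no error, by the rules for Wick products \citep{janson}.

\begin{lemma}
\label{lem:product}
Let $g$ be a function of $S$, and let $B\in(a^\perp)^{\otimes\ell}$ with $0\le\ell\le m$.
\begin{enumerate}
\item[(a)] For $0\le k\le3m+2$,
\[
\big\|\Pi_k\{gI(B)\}-\E[gL_{k-\ell}]\,I(a^{\otimes(k-\ell)}\otimes B)\big\|\le Cd^{-1/2}\|g\|\,|B|,
\]
where the subtracted term is zero if $k<\ell$.
\item[(b)] Let $N'$ be a set of units with $\rho=|N\cap N'|/d\le1/2$. Then
\[
\sum_{T:\ |T|\ge3m+2,\ |T\setminus N'|\le m+1}\widehat{gI(B)}(T)^2\le C\rho^{m+1}\|g\|^2|B|^2.
\]
\item[(c)] We have $\E[I(B)\mid S,Z_{\out}]-\E[I(B)\mid Z_{\out}]=\sum_{q=1}^{\ell}L_q\,I(B^{[q]})$. Here $B^{[q]}$ has order $\ell-q$, involves only indices outside $N$, and satisfies $|B^{[q]}|\le Cd^{-1/2}|B|$.
\item[(d)] $\E[I(B)^2\mid S]\le C(1+|\xi|)^{2\ell}|B|^2$.
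\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $B$ is symmetric. For a set $R$ with $|R|\le\ell$, let $B(R,\cdot)$ be the tensor obtained by fixing $|R|$ of the indices at the elements of $R$. Put $\beta(R)=|B(R,\cdot)|^2$, so that $\sum_R\beta(R)\le(\ell+1)|B|^2$.

Since $g$ is symmetric in $N$, we have $\hat g(T)=\gamma_{|T|}\mathbf 1\{T\subseteq N\}$, with $\gamma_k^2\le\|g\|^2/\binom dk$ for $k\le d$. Set $\gamma_k=0$ for $k>d$. Also $x_r^2=1+\chi x_r$, where $\chi=(1-2p)/\sigma$. Split each monomial of $I(B)$ into its part $R$ inside $T$ and its part $R'$ outside $T$. This gives
\begin{equation}
\label{eq:coef}
\widehat{gI(B)}(T)=\ell!\sum_{\substack{R\subseteq T,\ |R|\le\ell\\ T\setminus R\subseteq N}}\ \sum_{J\subseteq R\cap N}\chi^{|J|}\,\gamma_{u+q+|J|}\,F(R,T),
\end{equation}
where $u=|T\setminus R|$, $q=\ell-|R|$, and
\[
F(R,T)=\sum_{R'\subseteq N\setminus T,\ |R'|=q}B(R\cup R').
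\]
If $q\ge1$, the entries of $B(R,\cdot)$ sum to zero over $N^q$. So $-q!\,F(R,T)$ is their sum over the tuples of $N^q$ that repeat an element or meet $T$. There are at most $(q^2+q|T|)d^{q-1}$ such tuples. For bounded $|T|$, Cauchy--Schwarz gives
\begin{equation}
\label{eq:F}
|F(R,T)|\le Cd^{(q-1)/2}\beta(R)^{1/2}\qquad(q\ge1).
\end{equation}

(a) Let $|T|=k$. The terms of \eqref{eq:coef} with $q=0$ and $J=\emptyset$ have $u=k-\ell$. They add up to the coefficient at $T$ of
\[
\frac{\gamma_ud^{u/2}}{u!}\,I(a^{\otimes u}\otimes B).
\]
If $u\le d$, the scalar factor equals $\E[gL_u]\,d^u/\{u!\binom du\}=\E[gL_u]\{1+O(1/d)\}$. If $u>d$, then $I(a^{\otimes u}\otimes B)=0$.

Every other term has $q\ge1$, or has $q=0$ and $|J|\ge1$. For bounded $w$ we have $|\gamma_w|\le C\|g\|d^{-w/2}$. With \eqref{eq:F}, each such term is therefore at most $C\|g\|d^{-(u+1)/2}\beta(R)^{1/2}$ in absolute value. There are boundedly many terms for each $T$, and at most $d^u$ sets $T$ for each $R$. Squaring and summing proves (a).

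(b) Let $|T|=k\ge1$. Since $|N\setminus T|\le d-u$, we have $F(R,T)^2\le\binom{d-u}{q}\beta(R)$. Put $w=q+|J|\le\ell$. A nonzero term has $u+w\le d$, and then
\[
\frac{\binom du\binom{d-u}q}{\binom d{u+w}}\le\frac{(u+w)!}{u!}\le(k+m)^m.
\]
There are at most $Ck^m$ terms in \eqref{eq:coef}. Hence
\[
\widehat{gI(B)}(T)^2\le Ck^{2m}\|g\|^2\sum_{\substack{R\subseteq T,\ |R|\le\ell\\T\setminus R\subseteq N}}\frac{\beta(R)}{\binom d{|T\setminus R|}}.
\]
Fix $R$ and $k\ge3m+2$, and sum $1/\binom du$ over the sets $T$ that occur in (b). The result is at most the probability that a uniform $u$-subset of $N$ has at most $m+1$ elements outside $N'$. Draw the elements in order and take a union bound over the $m+1$ exceptional positions. The probability is at most $\binom u{m+1}\rho^{u-m-1}\le k^{m+1}\rho^{k-2m-1}$. The sum in (b) is thus at most
\[
C\|g\|^2|B|^2\sum_{k\ge3m+2}k^{3m+1}\rho^{k-2m-1}\le C\rho^{m+1}\|g\|^2|B|^2.
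\]

(c) For $R'\subseteq N$ of size $q$, exchangeability gives $\E[x^{R'}\mid S]=d^{q/2}L_q/\binom dq$. Therefore
\begin{equation}
\label{eq:centering}
\E[I(B)\mid S,Z_{\out}]=\ell!\sum_{q=0}^{\min(\ell,d)}\frac{d^{q/2}L_q}{\binom dq}\sum_{R\cap N=\emptyset,\ |R|=\ell-q}F(R,R)\,x^R.
\end{equation}
The term $q=0$ is $\E[I(B)\mid Z_{\out}]$. For the other terms, apply \eqref{eq:F} and $\binom dq\ge(d/q)^q$.

(d) The polynomial $I(B)^2$ has degree at most $2\ell$. Its conditional mean given $S$ is therefore $\sum_{k\le\min(2\ell,d)}c_kL_k/\|L_k\|$, with $\sum_kc_k^2\le\E I(B)^4\le C|B|^4$. For these $k$ we have $|L_k|/\|L_k\|\le C(1+|\xi|)^k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

\begin{proof}
Put $B_{i0}=Q_{i0}=1$ and $\omega_i=\sum_{\ell=0}^mU_{i\ell}Q_{i\ell}$.

\paragraph{Unbiasedness.}
By construction,
\begin{equation}
\label{eq:condQ}
\E[Q_{i\ell}\mid S_i,Z_{\out}]=\E[I(B_{i\ell})\mid Z_{\out}].
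\end{equation}
For $\ell\ge1$, the right side has mean zero and involves neither $Z_i$ nor $Z_{N_i}$. So $\E[\omega_i\mid D_i]=1$, and the estimator has the same mean as HT.

\paragraph{Preliminary bounds.}
Since $i\notin N_i$, deleting the entries that involve $i$ keeps a tensor in $\mathcal B_{i\ell}$. By \eqref{eq:rownorm}, the remaining part and the deleted part each have squared norm at most $\Theta$. A tuple is deleted from at most $\ell$ rows, so the deleted parts form a matrix of squared norm at most $\ell\Theta$. Hence the matrix with rows $V_{i\ell}=a_i^{\otimes\ell}-B_{i\ell}$ has squared norm at most $C\Theta$.

Write $h_iY_i^{\obs}=g_i^0(S_i)+x_ig_i^1(S_i)$. The $i$th summand of $n\hat\tau_{\mathrm{bal}}$ is
\[
\psi_i=\psi_i^0+x_i\psi_i^1,\qquad\psi_i^v=g_i^v\omega_i,
\]
and neither $\psi_i^0$ nor $\psi_i^1$ involves $x_i$. Let $t_i=M_iW_i^{1/2}$. For $q\le\ell\le m$ we have $\|g_i^vU_{i\ell}L_{iq}\|\le Ct_i$. By Lemma~\ref{lem:product}(c), $\psi_i^v$ is a sum of boundedly many products $gI(B)$ of the kind treated in that lemma, each with $\|g\|\le Ct_i$ and $|B|^2\le C\Theta$. Parts (c) and (d) also give $\E[\omega_i^2\mid S_i]\le C\Theta(1+|\xi_i|)^{4m}$. Thus
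\begin{equation}
\label{eq:psinorm}
\|\psi_i\|^2\le C\Theta t_i^2.
\end{equation}
Now decompose
\[
\psi_i-\E\psi_i=\sum_{k=1}^{3m+2}\Pi_k\psi_i^0+x_i\sum_{k=0}^{3m+1}\Pi_k\psi_i^1+\psi_i^{\mathrm{hi}},\qquad\psi_i^{\mathrm{hi}}=\sum_{k\ge3m+3}\Pi_k\psi_i.
\]
We show that each of the three parts, summed over $i$, has squared norm at most $C\Theta\sum_it_i^2$.

\paragraph{Low degrees without the unit's own treatment.}
Fix $1\le k\le3m+2$. Put $c_{i\ell}=\E[g_i^0U_{i\ell}L_{i,k-\ell}]$, so that $|c_{i\ell}|\le Ct_i$. By Lemma~\ref{lem:product}(a) and (c),
\[
\Pi_k\psi_i^0=I(\Gamma_i)+E_i,\qquad\Gamma_i=\sum_{\ell=0}^{\min(k,m)}c_{i\ell}\,a_i^{\otimes(k-\ell)}\otimes B_{i\ell},\qquad\|E_i\|^2\le\frac{C\Theta t_i^2}{d_i}.
\]
By \eqref{eq:condQ},
\[
\E[\psi_i^0\mid Z_{\out}]=\sum_{\ell\le m}\E[g_i^0U_{i\ell}]\,\E[I(B_{i\ell})\mid Z_{\out}].
\]
The part of degree $k$ of this expression equals $\E[I(\Gamma_i)\mid Z_{\out}]$, because only the term $\ell=k$ of $\Gamma_i$ can avoid $N_i$. So every monomial of $E_i$ meets $N_i$. Lemma~\ref{lem:stack}(ii) then gives $\|\sum_iE_i\|^2\le C\Theta\sum_it_i^2$.

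For the main term, write
\[
\Gamma_i=\Big(\sum_\ell c_{i\ell}\Big)a_i^{\otimes k}-\sum_{\ell\ge1}c_{i\ell}\,a_i^{\otimes(k-\ell)}\otimes V_{i\ell}.
\]
By Lemma~\ref{lem:stack}(i), the sum over $i$ of the second part has squared norm at most $C\Theta\sum_it_i^2$. If $k\le m$, the first part vanishes, because $\sum_{\ell\le k}U_{i\ell}L_{i,k-\ell}=0$. If $k>m$, its sum over $i$ has squared norm at most $C\sum_{i,j}t_it_jK_{ij}^k\le C\sum_it_i^2$, by Assumption~\ref{ass:overlap}. Finally, $\|\sum_iI(\Gamma_i)\|^2\le k!\,|\sum_i\Gamma_i|^2$.

\paragraph{Low degrees with the unit's own treatment.}
Every monomial in the second part for unit $i$ contains $x_i$ and has degree at most $3m+2$. A given monomial therefore occurs for at most $3m+2$ units. The required bound follows from Cauchy--Schwarz and \eqref{eq:psinorm}.

\paragraph{High degrees.}
Every monomial of $\psi_j$ has at most $m+1$ variables outside $N_j$. So only sets $T$ with $|T|\ge3m+3$, $|T\setminus N_i|\le m+1$ and $|T\setminus N_j|\le m+1$ contribute to $\E[\psi_i^{\mathrm{hi}}\psi_j^{\mathrm{hi}}]$. Let $\rho_{ij}=|N_i\cap N_j|/d_i$. The sum of $\hat\psi_i(T)^2$ over these sets is at most $C\Theta t_i^2\rho_{ij}^{m+1}$. For $\rho_{ij}>1/2$ this follows from \eqref{eq:psinorm}. For $\rho_{ij}\le1/2$ it follows from Lemma~\ref{lem:product}(b), applied to $\psi_i^0$ at $T$ and to $\psi_i^1$ at $T\setminus\{i\}$. The same bound holds with $i$ and $j$ exchanged, and $\rho_{ij}\rho_{ji}=K_{ij}^2$. Hence
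\[
\Big\|\sum_i\psi_i^{\mathrm{hi}}\Big\|^2\le C\Theta\sum_{i,j}t_it_jK_{ij}^{m+1}\le C\Theta\sum_it_i^2.
\]
Adding the three parts proves the variance bound. The proof used only feasibility of the tensors and the bound $\Theta$ on their objective values, which gives the last claim.
\end{proof}

\subsection{A general lower bound}

The next lemma is a covariance inequality of van Trees type \citep{gl}. The use of a bounded function of a Gaussian vector is familiar from semidefinite rounding \citep{nesterov}. The lemma holds for any design and any exposure mapping.

\begin{lemma}
\label{lem:certificate}
Let $\phi_{i,e}$ and $\Phi(z)$ be vectors in a Euclidean space. Suppose that $|\phi_{i,e}|\le r_i$ and that $\langle\phi_{i,D_i(z)},\Phi(z)\rangle=0$ for all $i$, $e$ and $z$. Then every estimator satisfies
\[
\sup_{Y\in\mathcal Y}\E(\hat\tau-\tau)^2\ge\frac{\big\{\sum_{i,e}|\lambda_i(e)|\,|\langle\phi_{i,e},\E\Phi(Z)\rangle|\big\}^2}{3n\,\big(\sum_ir_i^2\big)\,\E|\Phi(Z)|^2}.
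\]
If the $r_i$ are equal, the supremum may be restricted to tables bounded by one.
\end{lemma}

\begin{proof}
Let $\mathsf g$ be a standard Gaussian vector independent of $Z$, and let $\kappa=(n/\sum_ir_i^2)^{1/2}$. Define the random table
\[
Y_i(e)=\pm\kappa r_i\sin\big(\langle\phi_{i,e},\mathsf g\rangle/r_i\big),
\]
where the sign is that of $\lambda_i(e)\langle\phi_{i,e},\E\Phi(Z)\rangle$, and $Y_i=0$ if $r_i=0$. The table lies in $\mathcal Y$, and it is bounded by one if the $r_i$ are equal.

Put $\zeta=\langle\Phi(Z),\mathsf g\rangle$. Given $Z$, the variable $\zeta$ is centered, and by orthogonality it is independent of all the observed outcomes. So $\E[\hat\tau\zeta]=0$ for any estimator of finite risk. Gaussian integration by parts gives
\[
\E[Y_i(e)\zeta]=\pm\kappa\exp\{-|\phi_{i,e}|^2/(2r_i^2)\}\,\langle\phi_{i,e},\E\Phi(Z)\rangle.
\]
Since $\exp(-1/2)\ge3^{-1/2}$,
\[
\E[(\tau-\hat\tau)\zeta]\ge\frac{\kappa}{\sqrt3\,n}\sum_{i,e}|\lambda_i(e)|\,|\langle\phi_{i,e},\E\Phi(Z)\rangle|.
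\]
Apply Cauchy--Schwarz with $\E\zeta^2=\E|\Phi(Z)|^2$. The worst-case risk is at least the risk averaged over the random table.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

\begin{proof}
In this proof the constants depend on $\eps$ and $\ell$, and we use Lemma~\ref{lem:product} with $m=\ell$. Let $\delta_i$ be the $i$th coordinate vector of $\mathbb R^n$.

\paragraph{The parametric bound.}
Take $\phi_{i,(v,s)}=(v/\sqrt n,-\delta_i)$ and $\Phi(z)=(\sqrt n,z)$. Their inner product is $v-z_i$. We may take $r_i^2=2$, and $|\Phi|^2\le2n$. For any design, Lemma~\ref{lem:certificate} gives the lower bound
\begin{equation}
\label{eq:parametric}
\frac1{12n}\Big\{\frac1n\sum_{i,v,s}|\lambda_i(v,s)|\,|v-\E Z_i|\Big\}^2.
\end{equation}
Under the Bernoulli design, this shows that $\risk\ge\eps^2H^2/(12n)$. It remains to treat the case where $\vartheta_\ell$ exceeds a large constant.

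\paragraph{The dual solution.}
Let $X$ attain the maximum in Lemma~\ref{lem:levels}(ii). Symmetrizing its rows preserves the constraints and the objective, so we take each $X_i$ to be symmetric. Put $y_i=\langle X_i,a_i^{\otimes\ell}\rangle$, so that $\sum_iy_i=\sqrt{\vartheta_\ell}$. Splitting each index along $a_i$ and $a_i^\perp$ gives
\begin{equation}
\label{eq:split}
X_i=\sum_{k=1}^{\ell}\binom\ell k\operatorname{Sym}\big(a_i^{\otimes k}\otimes X_{ik}\big),\qquad X_{ik}\in(a_i^\perp)^{\otimes(\ell-k)},\quad|X_{ik}|\le|X_i|.
\end{equation}
The term $k=0$ is absent because $X_i\perp\mathcal B_{i\ell}$. In particular, $X_i$ vanishes on tuples that miss $N_i$. By Lemma~\ref{lem:stack}(ii), the matrix with rows $d_i^{-1/2}X_i/|X_i|$ has norm at most $(\ell/\eps)^{1/2}$. Here and below, $0/0=0$. Pairing this matrix with $X$ gives
\begin{equation}
\label{eq:rowsum}
\sum_id_i^{-1/2}|X_i|\le C.
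\end{equation}

For $0\le j\le\ell$, let $X_i^{(j)}$ be the contraction of $X_i$ with $a_i$ in $j$ indices. The matrix $X^{(j)}$ with these rows has nuclear norm at most one. Indeed, if $\|V\|_{\op}\le1$, then
\[
\sum_i\langle X_i^{(j)},V_i\rangle=\sum_i\langle X_i,a_i^{\otimes j}\otimes V_i\rangle\le1
\]
by Lemma~\ref{lem:stack}(i). Define
\[
f_{ij}=\frac{\ell!}{(\ell-j)!}\,I\big(X_i^{(j)}\big).
\]
Then $\E f_{ij}=0$ for $j<\ell$, and $f_{i\ell}=\ell!\,y_i$. The singular value decomposition gives $X_i^{(j)}=\sum_\nu\varphi_{ij}(\nu)T_{j\nu}$, with $\sum_i|\varphi_{ij}|^2\le1$ and $\sum_\nu|T_{j\nu}|^2\le1$. Consequently there are vector-valued functions $\Phi_j$ with
\begin{equation}
\label{eq:factor}
f_{ij}(z)=\langle\varphi_{ij},\Phi_j(z)\rangle,\qquad\sum_i|\varphi_{ij}|^2\le1,\qquad\E|\Phi_j(Z)|^2\le C.
\end{equation}

\paragraph{An approximate identity.}
Apply Lemma~\ref{lem:product}(a) with $g=L_{iu}$, and use $\|L_{iu}\|^2=1/u!+O(1/d_i)$. For $0\le u\le k\le\ell$ this gives
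\[
\big\|I(a_i^{\otimes u}\otimes X_{ik})-u!\,L_{iu}\,I(X_{ik})\big\|\le Cd_i^{-1/2}|X_i|.
\]
View a symmetric tensor as a homogeneous polynomial. Then $\{\ell!/(\ell-j)!\}X_i^{(j)}$ is the $j$th derivative of $X_i$ in the direction $a_i$. Differentiating \eqref{eq:split}, we obtain
\[
f_{ij}=\sum_{k=\max(j,1)}^{\ell}\binom\ell k\frac{k!}{(k-j)!}\,I\big(a_i^{\otimes(k-j)}\otimes X_{ik}\big)
=\sum_{k=\max(j,1)}^{\ell}\binom\ell k k!\,L_{i,k-j}\,I(X_{ik})+E_{ij},
\]
where $\|E_{ij}\|\le Cd_i^{-1/2}|X_i|$. Let $b_{ij}(S_i)=\exp(-\xi_i^2)\,U_{ij}$, which is bounded by $C$. Put
\[
\eta_i=\sum_{j=0}^\ell b_{ij}(S_i)f_{ij}.
\]
For $k\ge1$ we have $\sum_{j\le k}U_{ij}L_{i,k-j}=0$. So the main terms cancel, and $\eta_i=\sum_jb_{ij}(S_i)E_{ij}$. By \eqref{eq:rowsum},
\begin{equation}
\label{eq:eta}
\sum_i\|\eta_i\|\le C.
\end{equation}

\paragraph{The prior.}
Define
\begin{align*}
\Phi(z)&=\Big(\Phi_0(z),\dots,\Phi_\ell(z),\ \sum_i\|\eta_i\|^{-1/2}\eta_i(z)\,\delta_i\Big),\\
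\phi_{i,(v,s)}&=\Big(b_{i0}(s)\varphi_{i0},\dots,b_{i\ell}(s)\varphi_{i\ell},\ -\|\eta_i\|^{1/2}\delta_i\Big).
\end{align*}
Their inner product is $\sum_jb_{ij}(s)f_{ij}(z)-\eta_i(z)$, which is exactly zero when $S_i(z)=s$. We may take $r_i^2=C\sum_j|\varphi_{ij}|^2+\|\eta_i\|$. By \eqref{eq:factor} and \eqref{eq:eta}, $\sum_ir_i^2\le C$ and $\E|\Phi(Z)|^2\le C$. The inner product has mean $\ell!\,b_{i\ell}(s)y_i-\E\eta_i$, and $\sum_e|\lambda_i(e)|=\E|h_i|\le H/\eps$. Lemma~\ref{lem:certificate} now gives
\begin{equation}
\label{eq:almost}
\sqrt{n\risk}\ \ge\ c\sum_i|y_i|\,\E|h_i\,b_{i\ell}(S_i)|-CH.
\end{equation}

\paragraph{Conclusion.}
The Paley--Zygmund inequality gives $\Pr(|h_i|\ge H/2)\ge\eps^2/4$. Let $d_i\to\infty$, with $p$ varying arbitrarily in $[\eps,1-\eps]$. In \eqref{eq:log}, $\xi_i$ converges in law to a standard normal variable $\xi$, $s_2\to1$ in probability, and $s_k\to0$ for $k\ge3$. Hence $b_{i\ell}(S_i)$ converges in law to $\exp(-\xi^2)$ times the coefficient of $t^\ell$ in $\exp(-t\xi+t^2/2)$. That coefficient is a polynomial of degree $\ell$ in $\xi$, so the limit has no atom at zero.

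There are therefore constants $d_0$ and $c$ such that $\Pr(|b_{i\ell}(S_i)|\le c)\le\eps^2/8$ whenever $d_i\ge d_0$. For those units, $\E|h_ib_{i\ell}(S_i)|\ge cH$. Since $|y_i|\le|X_i|$, the other units contribute at most $C$ to $\sum_i|y_i|$, by \eqref{eq:rowsum}. Thus \eqref{eq:almost} gives
\[
\sqrt{n\risk}\ge H\big(c\sqrt{\vartheta_\ell}-C\big).
\]
Together with the parametric bound, this proves the proposition.
\end{proof}

\section{Proofs for Section~\ref{sec:implications}}
\label{app:implications}

At level one, the feasible rows are exactly the vectors $v_i$ with $\langle v_i,a_i\rangle=1$.

\subsection{Proof of Corollary~\ref{cor:iff}}

\begin{proof}
Lemma~\ref{lem:levels} gives $\vartheta_1\le\Theta\le\eps^{-1}m^2\vartheta_1^m$. The first claim follows from Theorem~\ref{thm:main}. By Lemma~\ref{lem:levels}(ii),
\[
\sqrt{\vartheta_1}=\max_{t\ne0}\frac{\sum_it_i}{\|\operatorname{diag}(t)A\|_*}.
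\]
Averaging $t$ over the automorphisms of $G$ preserves the numerator and does not increase the denominator. On a vertex-transitive graph, a constant $t$ is therefore optimal. Finally, $\|A\|_*=\mathcal E(G)/\sqrt d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounded}}

\begin{proof}
(a) Let $\kappa=\max_i\sum_jK_{ij}^2$. Let $\Pi$ project onto the eigenspaces of $A^\top A$ with eigenvalue above $2\kappa$. Since $a_i^\top A^\top Aa_i\le\kappa$, we have $|\Pi a_i|^2\le1/2$. The rows $v_i=(a_i-\Pi a_i)/(1-|\Pi a_i|^2)$ are feasible, and $\|V\|_{\op}^2\le4\cdot2\kappa$. Also $\vartheta_\ell\le\kappa$ for $\ell\ge2$, by Lemma~\ref{lem:levels}(i). On the stated regular graphs, $\kappa\le1+(s/d)(d-1)\le1+s$.

(b) By Chernoff's inequality and a union bound, the following hold with probability tending to one. All degrees lie in $[d/2,2d/\eps]$, and distinct units share at most $C(d^{1-1/m}+\log n)\le Cd^{1-1/m}$ neighbors. On this event $\sum_jK_{ij}\le Cd$, and both assumptions follow.

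Let $\mathbf A$ be the adjacency matrix. We use a bound of \citet[Corollary~3.12 and Remark~3.13]{bvh}. Suppose a symmetric $n\times n$ matrix has independent centered entries bounded by one, with variances that sum to at most $\nu$ in each row. Then its norm is at most $C(\sqrt\nu+\sqrt{\log n})$ with probability tending to one. This gives $\|\mathbf A-P\|_{\op}\le C\sqrt d$. Take
\begin{equation}
\label{eq:randomrows}
v_i=\frac{(\mathbf A-P)_i}{\langle(\mathbf A-P)_i,a_i\rangle}.
\end{equation}
The denominator is $d_i^{-1/2}\sum_{r\in N_i}(1-P_{ir})$, which is at least $\sqrt{d_i}/2$ for large $n$. Hence $\vartheta_1\le C$, and Lemma~\ref{lem:levels} gives $\Theta\le C$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}

\begin{proof}
Let $G_0$ be an Erd\H os--R\'enyi graph with edge probability $1/q$. Proposition~\ref{prop:bounded}(b) applies with $m=t-1$.

For $G_1$, identify the units with the polynomials of degree less than $t$ over $\mathbb F_q$. Place the polynomial $f$ in the block labeled $(f_1,f(f_1)+1)\in\mathbb F_q^2$, where $f_1$ is its linear coefficient. Each of the $q^2$ blocks has $q^{t-2}$ units. Let the neighborhood $N_f^0$ be the union of the $q$ blocks labeled $(u,f(u))$, for $u\in\mathbb F_q$. Then $f\notin N_f^0$ and $|N_f^0|=d$. Each unit lies in $d$ neighborhoods, and two neighborhoods share at most $t-1$ blocks.

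For $G_2$, start from $G_1$. For each $i$, add each unit outside $N_i^0\cup\{i\}$ to the neighborhood of $i$ independently with probability $q^{-2}$. With probability tending to one, every unit gains $\asymp d/q$ neighbors and joins $O(d/q)$ neighborhoods.

In typical realizations, all three graphs have $d_i\asymp d$, $\sum_jK_{ij}\asymp d$, and $K_{ij}\le C/q$ for $j\ne i$. Each unit also lies in $O(d)$ neighborhoods. These facts give both assumptions and the upper bounds in the display. The lower bounds in the display follow from $\sum_{j\ne i}K_{ij}\asymp n/q$.

(a) For $G_1$, the matrix $A$ has rank at most $q^2$ and Frobenius norm $\sqrt n$. So $\|A\|_*\le q\sqrt n$, and Lemma~\ref{lem:levels}(ii) gives $\vartheta_1\ge n/q^2=d/q$.

(b) For $G_2$, use the rows \eqref{eq:randomrows} with $P=\E\mathbf A$. The matrix bound above, applied to the symmetric dilation of $\mathbf A-P$, gives $\|\mathbf A-P\|_{\op}^2\le Cd/q$. The denominators are of order $\sqrt d/q$. Hence $\vartheta_1\le Cq$, and $\vartheta_k\le Cq^k$ by Lemma~\ref{lem:levels}(iii).

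For the lower bound, put $a_i^0=d_i^{-1/2}\mathbf 1_{N_i^0}$ and
\[
X_i=(a_i^0)^{\otimes\ell}-(a_i^0-a_i)^{\otimes\ell}.
\]
The vectors $a_i^0$ and $a_i^0-a_i$ have the same projection onto $a_i^\perp$, so $X_i\perp\mathcal B_{i\ell}$. Since $|a_i^0-a_i|^2\le C/q$, we have $\langle X_i,a_i^{\otimes\ell}\rangle\ge1/2$ for large $q$. The tensors $(a_i^0)^{\otimes\ell}$ span at most $q^{2\ell}$ dimensions. With $n=q^{3\ell}$, this gives
\[
\|X\|_*\le q^\ell\sqrt n+Cnq^{-\ell/2}\le Cnq^{-\ell/2}.
\]
Lemma~\ref{lem:levels}(ii) now yields $\vartheta_\ell\ge cq^\ell$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}

\begin{proof}
(a) Unbiasedness for all tables means that $\E[w_i\mid D_i]=h_i$. Let $\Delta_i=x_i+\sqrt{d_i}\,\xi_i$, which is a function of $D_i$, and take $Y_i=\operatorname{sign}(h_i\Delta_i)$. Because $w_iY_i$ depends only on $(Z_i,Z_{N_i})$,
\[
\operatorname{Cov}\Big(\hat\tau,\sum_rx_r\Big)=\frac1n\sum_i\E[w_iY_i\Delta_i]=\frac1n\sum_i\E|h_i\Delta_i|.
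\]
The variable $\Delta_i/\sqrt{d_i}$ is asymptotically standard normal. The Paley--Zygmund argument of Appendix~\ref{app:lower} therefore gives $\E|h_i\Delta_i|\ge cH\sqrt d$. Apply Cauchy--Schwarz with $\Var(\sum_rx_r)=n$.

(b) An exposure is now a configuration $e\in\{0,1\}^{\{i\}\cup N_i}$. Let $\delta_{r,v}$, for $r\le n$ and $v\in\{0,1\}$, be an orthonormal basis of $\mathbb R^{2n}$. In Lemma~\ref{lem:certificate} take
\[
\phi_{i,e}=d_i^{-1/2}\sum_{r\in N_i}\delta_{r,e_r},\qquad\Phi(z)=\sum_{r=1}^n\delta_{r,1-z_r}.
\]
Then $r_i=1$ and $|\Phi|^2=n$. The inner product is $d_i^{-1/2}\,|\{r\in N_i:z_r\ne e_r\}|$, which vanishes at the realized configuration. For every $z$, exchangeability within $N_i$ gives
\[
\sum_e|\lambda_i(e)|\,\langle\phi_{i,e},\Phi(z)\rangle\ge\sqrt{d_i}\,\min\Big\{\E\Big[|h_i|\frac{S_i}{d_i}\Big],\ \E\Big[|h_i|\Big(1-\frac{S_i}{d_i}\Big)\Big]\Big\},
\]
where the expectations are under the Bernoulli policy. By Cauchy--Schwarz, the minimum is at least $\eps H-H/(2\eps\sqrt{d_i})$. This is at least $\eps H/2$ when $d\ge\eps^{-4}$. The lemma gives the bound $\eps^2H^2d/(12n)$ for every design.

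(c) For the EDE and the EIE, $\sum_s|\lambda_i(v,s)|\ge\eps H$ for both values of $v$. The claim follows from \eqref{eq:parametric}, whatever the values of $\E Z_i$.
\end{proof}

\end{document}
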